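# Density estimation from data with small interfering measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be estimated from an independent sample observed with small additive errors. The error of an observation may not use the true value of that observation, but it may depend arbitrarily on the true values of its neighbors in an undirected graph. For every graph we determine, up to constants, the minimax $L_1$ risk over compactly supported Hölder densities, given the graph and a bound on the mean square of each error. The risk is governed by fractional clique cover numbers.

We then consider all densities, asymptotically vanishing errors, and all graphs on $n$ vertices with clique number at most $k_n$. A weakly universally consistent estimate exists if and only if $k_n=o(n)$. A strongly universally consistent estimate exists if $k_n=o(\log n)$, but none exists if $k_n\ge c\log^2 n/\log\log n$, where $c$ is an absolute constant. For uniformly vanishing errors, the best attainable probability of a large $L_1$ error changes at cliques of order $\log n$. It decays faster than every power of $n$ if $k_n=o(\log n)$, and it is $n^{-1+o(1)}$ if $k_n/\log n\to\infty$ and $k_n=n^{o(1)}$.

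*AMS classification:* Primary 62G07; secondary 62G20, 05C69.

*Key words and phrases:* Density estimation, $L_1$ error, measurement errors, minimax lower bounds, universal consistency, fractional clique cover, Ramsey theory.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent real random variables with common density $f$, and suppose that only

$$\bar X_{j,n}=X_j+Y_{j,n}\qquad(j=1,\dots,n)$$

are observed. Without errors, the kernel estimate is $L_1$ consistent for every $f$. Moreover, convergence in probability, almost sure convergence and exponential decay of the error probabilities are equivalent for it (Devroye (1983)).

Bott, Devroye and Kohler (2013) asked what remains true when the errors are unknown but vanish asymptotically. They found two opposite answers. If $Y_{j,n}$ may depend on $X_j$, no estimate is consistent for all densities (their Theorem 3 and Remark 1). If each $Y_{j,n}$ is independent of the sample and the pairs $(X_j,Y_{j,n})$ are independent, the kernel estimate is consistent for all densities (their Theorem 4).

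In this paper we study how far the second result extends. We keep the requirement that an error does not use the value to which it is added, but we let it use other values of the sample. This models carry-over between specimens in a batch, cross-talk between sensors, or an instrument calibrated from other measurements. A graph records which observations may interfere. Since all $n$ observations can then be dependent, it is not clear in advance which property of the graph matters.

Our first result gives the minimax rate over Hölder classes for each individual graph. The upper and lower bounds come from the two sides of the linear program for the fractional clique cover number. Our other two results concern all densities and all graphs with a given bound on the clique number. Convergence in probability can be achieved exactly when this bound is $o(n)$. Almost sure convergence is already impossible for a polylogarithmic bound. So there is a wide range in which weakly universally consistent estimates exist but strongly universally consistent ones do not.

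Independent errors with known, varying distributions were treated by Delaigle and Meister (2008). Chao and Dobriban (2023) obtained pointwise minimax rates under independent Wasserstein perturbations, where an error may depend on its own observation. Neither density model restricts the dependence by a graph.

Several of our tools come from other areas.

- Variance bounds for sums of held-out terms are familiar in cross-validation. See Blum, Kalai and Langford (1999), and O'Connell and Speiser (2026) for a use of the Hoeffding decomposition. Kearns and Ron (1999) discuss parity examples for leave-one-out estimates.
- Guessing one's own value from a sum of the others is the basic device of hat games (Butler et al. (2008)). Christofides and Markström (2011) used fractional clique covers in such games. The linear strategies in Lemma 2 are those of index coding (Bar-Yossef et al. (2011)).
- Lemma 3 samples from a graph of Peeters (1996) and counts cliques by the method of Kleitman and Winston (1982). It is close in spirit to Alon and Rödl (2005) and Haviv et al. (2024). Our application needs the dimension to be $(1+o(1))\log_2 n$, with control of the remainder.

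Section 2 states the results, Section 3 applies them to particular graphs, and Section 4 contains the proofs.

## 2 Main results

Let $G$ be an undirected graph without loops on $[n]=\{1,\dots,n\}$, and write $l\sim j$ for adjacency. We call $Y_1,\dots,Y_n$ **$G$-errors** if

$$Y_j=\varphi_j\big(V,(X_l)_{l\sim j}\big)\qquad(j\in[n]),$$

where the $\varphi_j$ are measurable and $V$ is a random element independent of $X_1,X_2,\dots$. The statistician knows neither $V$ nor the $\varphi_j$. The graph without edges covers the additive model of Bott, Devroye and Kohler (2013).

A *clique* is a set of pairwise adjacent vertices, and the *clique number* is the largest size of a clique. The *fractional clique cover number* is

$$\tau(G)=\min\Big\{\sum_C x_C:\ x_C\ge0,\ \sum_{C\ni j}x_C\ge1\text{ for every vertex }j\Big\},$$

where $C$ runs over the cliques. It is zero if there are no vertices. Writing $G-S$ for the graph with the vertices in $S$ deleted, set

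$$\tau_m(G)=\min_{|S|<m}\tau(G-S)\qquad(m=1,\dots,n).$$

Let $s>0$ and let $p$ be the largest integer smaller than $s$. Let $\mathcal F(s,L)$ consist of the densities $f$ on $\mathbb R$ that vanish outside $[-2,2]$, have derivatives of orders $0,\dots,p$ bounded by $L$, and satisfy $|f^{(p)}(x)-f^{(p)}(y)|\le L|x-y|^{s-p}$. Define

$$R(G,\delta)=\inf_{f_n}\ \sup\ \mathbf E\|f_n-f\|_1 .$$

The infimum is over all estimates based on the $\bar X_j=X_j+Y_j$. The supremum is over all $f\in\mathcal F(s,L)$ and all $G$-errors with $\max_j\mathbf EY_j^2\le\delta^2$.

**Theorem 1.** *Let $s>0$ and $L\ge L_0(s)$, where $L_0(s)$ is sufficiently large. For every $n$, every graph $G$ on $[n]$ and every $0<\delta\le1$,*

$$R(G,\delta)\asymp \delta^{\min(s,1)}+\min_{1\le m\le n}\left\{m^{-\frac{s}{2s+1}}+\Big(\frac{\delta^2}{\tau_m(G)}\Big)^{\frac{s}{2s+2}}\right\}. \tag{1}$$

*The implied constants depend only on $s$ and $L$. A weighted kernel estimate attains the rate.*

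The term $\delta^{\min(s,1)}$ is caused already by a constant error. The term containing $\tau_m$ is the price of interference.

We now drop all assumptions on $f$ and all knowledge of the error size. Let $Y_{1,n},\dots,Y_{n,n}$ be $G_n$-errors, with one $V$ for the whole array, and put

$$p_n(\eta)=\frac1n\sum_{j=1}^n1_{\{|Y_{j,n}|>\eta\}}.$$

The errors *vanish in probability* (*almost surely*) if $p_n(\eta)\to0$ in that sense for every $\eta>0$. The first notion is the diminishing noise condition of Bott, Devroye and Kohler (2013). The second holds whenever the average absolute error tends to zero almost surely. The errors *vanish uniformly* if $\max_j|Y_{j,n}|\le\delta_n$ for some numbers $\delta_n\to0$.

**Theorem 2.** *Let $K$ be a bounded density, let $h_n\to0$, and set*

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-\bar X_{j,n}}{h_n}\Big).$$

*Let $f$ be any density, let $G_n$ have clique number at most $k_n$, and let $\epsilon>0$.*

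*(a) Assume $nh_n/k_n\to\infty$. If the errors vanish in probability, then $\|f_n-f\|_1\to0$ in probability. If they vanish uniformly, then*

$$\mathbf P\{\|f_n-f\|_1>\epsilon\}=O\big(k_n/(nh_n)\big).$$

*(b) Assume $h_n\log n/k_n\to\infty$. If the errors vanish almost surely, then $\|f_n-f\|_1\to0$ almost surely. If they vanish uniformly, then*

$$\mathbf P\{\|f_n-f\|_1>\epsilon\}=O(n^{-a})\quad\text{for every }a>0.$$

The probability bound in (a) comes from Chebyshev's inequality. The next theorem shows that, once $k_n/\log n\to\infty$, no estimate can improve on $k_n/n$ by a power of $n$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $1\le k_n\le n$ be integers. Put $\pi_n=2^{-\lceil n/k_n\rceil}$ if $k_n<c\log n$, and otherwise*

$$\pi_n=\max\left\{2^{-\lceil n/k_n\rceil},\ \frac{k_n}{c\,n\log^2n}\exp\Big(-\frac{c\log^2n}{k_n}\Big)\right\}\qquad(n\ge2).$$

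*Then there are graphs $G_n$ with clique number at most $k_n$ for which the following holds. Let $(f_n)$ be any sequence of estimates that is $L_1$ consistent in probability for every density when there are no errors. Let the $X_j$ have the uniform density $g$ on $[0,1]$. Then there are uniformly vanishing $G_n$-errors with*

$$\mathbf P\{\|f_n-g\|_1\ge1/2\}\ge\pi_n/2\quad\text{for all large }n.$$

*If $\sum_n\pi_n=\infty$, then also $\limsup_n\|f_n-g\|_1\ge1/2$ almost surely.*

The graphs are chosen before the estimate, so knowing them does not help.

Call an estimate *weakly (strongly) universally consistent for $(k_n)$* if its $L_1$ error tends to zero in probability (almost surely) for all densities, all graphs with clique numbers at most $k_n$, and all corresponding errors that vanish in probability (almost surely).

**Corollary 1.** *Let $1\le k_n\le n$.*

*(a) A weakly universally consistent estimate for $(k_n)$ exists if and only if $k_n=o(n)$.*

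*(b) A strongly universally consistent estimate for $(k_n)$ exists if $k_n=o(\log n)$. None exists if $k_n\ge c\log^2n/\log\log n$ for all large $n$.*

*(c) Assume $k_n/\log n\to\infty$ and $\log k_n/\log n\to\theta<1$, and consider uniformly vanishing errors. One estimate satisfies $\mathbf P\{\|f_n-f\|_1>\epsilon\}\le n^{\theta-1+o(1)}$ for all $f$, all $\epsilon>0$ and all such graphs and errors. No estimate does so with an exponent smaller than $\theta-1$.*

**Proof.** For the positive assertions, apply Theorem 2 with $h_n=(k_n/n)^{1/2}$, $h_n=(k_n/\log n)^{1/2}$ and $h_n=1/\log n$, respectively.

Zero errors are admissible, so any estimate with one of the stated properties satisfies the assumption of Theorem 3. If $k_n\ne o(n)$, then $\limsup\pi_n>0$. In (b), eventually $\pi_n\ge1/(n\log n\log\log n)$, which is not summable. In (c), $\pi_n\ge n^{\theta-1-o(1)}$. □

**Remark 1.** In the examples proving Theorems 1 and 3, each single error is independent of the whole sample $(X_1,\dots,X_n)$. Hence the independence of the pairs cannot be omitted from Theorem 4 of Bott, Devroye and Kohler (2013), whatever estimate is used.

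**Remark 2.** Theorem 2(b) and Corollary 1(c) place the change in the error probabilities at order $\log n$. For almost sure consistency, we do not settle the range between $\log n$ and $\log^2n/\log\log n$.

## 3 Particular patterns of interference

In the next two corollaries, $s$, $L$ and $\delta$ are as in Theorem 1. We begin with observations that interfere only within batches.

**Corollary 2.** *If $G$ is a disjoint union of cliques of sizes $n_1\ge\dots\ge n_J$, then*

$$R(G,\delta)\asymp\delta^{\min(s,1)}+\min_{1\le j\le J}\left\{(n_j+\dots+n_J)^{-\frac s{2s+1}}+(\delta^2/j)^{\frac s{2s+2}}\right\}.$$

**Proof.** Here $\tau(G-S)$ counts the batches not contained in $S$. So $\tau_m(G)=j$ for $n_{j+1}+\dots+n_J<m\le n_j+\dots+n_J$. □

**Corollary 3.** *If $G$ has clique number at most $k\le n$, then $R(G,\delta)$ is at most a constant times*

$$\delta^{\min(s,1)}+n^{-\frac s{2s+1}}+(\delta^2k/n)^{\frac s{2s+2}}. \tag{2}$$

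*An unweighted kernel estimate, which uses $k$ but not $G$, attains this bound. If also $\tau(G)\le2n/k$, then (2) is the exact order of $R(G,\delta)$.*

**Proof.** For the upper bound use (5) below with $w_j=1/n$ and $h=\max\{\delta,n^{-1/(2s+1)},(\delta^2k/n)^{1/(2s+2)}\}$. For the lower bound use $\tau_m(G)\le\tau(G)$ in (1). □

The last condition holds for every vertex-transitive graph with clique number $k$: average a largest clique over the automorphisms. Without edges the rate is $n^{-s/(2s+1)}+\delta^{\min(s,1)}$. For the complete graph it is $n^{-s/(2s+1)}+\delta^{s/(s+1)}$.

For $s\ge1$, the last term of (2) is dominated by the others, uniformly in $\delta$, exactly when $k=O(n^{(2s-1)/(2s+1)})$. In that range interference does not change the minimax rate, however many edges there are. Exponential probability bounds, in contrast, are lost already for bounded cliques.

**Corollary 4.** *For every $a>0$ there are graphs $G_n$ with bounded clique number for which the probability bound of Theorem 3 holds with $\pi_n=\exp(-n^a)$.*

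**Proof.** By Theorem 1.1 of Haviv et al. (2024), there is a constant $c_0>0$ with this property: for all $r\ge k\ge2$, the space $\mathbb F_2^r$ contains at least $r^{c_0k/\log k}$ vectors $u$ with $u\cdot u=1$, any $k+1$ of which include an orthogonal pair.

Fix $k$ with $a'=\log k/(c_0k)<a$ and let $r_n=\max\{k,\lceil n^{a'}\rceil\}$. Take $n$ such vectors $u_j$ and join the non-orthogonal pairs. Then apply Lemma 2 below with $v_j=u_j$. □

## 4 Proofs

We write $K_h(x)=K(x/h)/h$, and $\mathrm i$ denotes the imaginary unit.

### 4.1 Proof of Theorem 1

For weights $w_j\ge0$ with $\sum_jw_j=1$, let $\omega(w)$ be the largest total weight of a clique. Put $e_t(x)=e^{\mathrm itx}-\mathbf Ee^{\mathrm itX_1}$.

**Lemma 1.** *(a) Let $Z_j$ be a square integrable function of $V$, $X_j$ and $(X_l)_{l\sim j}$ that has mean zero in $X_j$ when the other variables are fixed. If $G$ has clique number at most $k$, then*

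$$\mathbf E\Big|\sum_jZ_j\Big|^2\le k\sum_j\mathbf E|Z_j|^2.$$

*(b) Let $f\le L$, and let $W_j$ be a complex function of $V$ and $(X_l)_{l\sim j}$ with $\mathbf E|W_j|^2\le\delta^2$. Then, for $T>0$,*

$$\mathbf E\int_{-T}^T\Big|\sum_jw_je_t(X_j)W_j\Big|^2dt\le\delta^2\Big(2T\sum_jw_j^2+2\pi L\,\omega(w)\Big).$$

**Proof.** We argue conditionally on $V$ and integrate at the end. By the decomposition of Hoeffding (1948), a square integrable function $Z$ of the sample equals $\sum_{A\subseteq[n]}Z_A$. Here $Z_A$ depends only on $(X_l)_{l\in A}$ and has mean zero in each of these variables. Components with different index sets are orthogonal.

In (a), the component $Z_{j,A}$ vanishes unless $j$ belongs to

$$C(A)=\{j\in A:\ l\sim j\text{ for all }l\in A\setminus\{j\}\}.$$

The set $C(A)$ is a clique, and

$$\mathbf E\Big|\sum_jZ_j\Big|^2=\sum_A\mathbf E\Big|\sum_{j\in C(A)}Z_{j,A}\Big|^2. \tag{3}$$

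The Cauchy–Schwarz inequality gives (a).

For (b), apply (3) to $Z_j=w_je_t(X_j)W_j$. For $j\in C(A)$ its component is $w_je_t(X_j)W_{j,A\setminus j}$. Write $\beta_{j,A}=\mathbf E|W_{j,A\setminus j}|^2$, so that $\sum_{A\ni j}\beta_{j,A}=\mathbf E|W_j|^2$. Since $\mathbf E|e_t(X_j)|^2\le1$, the diagonal terms contribute at most $2T\sum_jw_j^2\mathbf E|W_j|^2$.

Now take distinct $j,l\in C(A)$ and fix all variables except $X_j$ and $X_l$. Then $W_{j,A\setminus j}=a(X_l)$ and $W_{l,A\setminus l}=b(X_j)$, both with mean zero. Apart from the factor $w_jw_l$, the conditional cross term is

$$\int e^{\mathrm itx}\,\overline{b(x)}f(x)\,dx\cdot\int e^{-\mathrm itx}a(x)f(x)\,dx .$$

By the Cauchy–Schwarz inequality and Plancherel's identity, the integral of its modulus over all $t\in\mathbb R$ is at most

$$2\pi\|af\|_2\|bf\|_2\le\pi L\int(|a|^2+|b|^2)f .$$

Hence the cross terms belonging to $A$ contribute at most

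$$\pi L\sum_{j\ne l\in C(A)}w_jw_l(\beta_{j,A}+\beta_{l,A})\le2\pi L\,\omega(w)\sum_{j\in C(A)}w_j\beta_{j,A}.$$

Summing over $A$ proves (b). □

In the rest of this subsection, $c_1,c_2,\dots$ are positive constants depending only on $s$ and $L$. Put

$$a_m=m^{-s/(2s+1)},\qquad b_m=(\delta^2/\tau_m)^{s/(2s+2)},\qquad \tau_m=\tau_m(G)\ge1.$$

**Step 1: choice of weights.** For each $m$ there are weights with

$$\max_jw_j\le2/m,\qquad\omega(w)\le2/\tau_m. \tag{4}$$

To see this, maximize $\sum_jy_j$ subject to $0\le y_j\le1/m$ and $\sum_{j\in C}y_j\le1/\tau_m$ for all cliques $C$. By linear programming duality, the maximum equals

$$\min\Big\{\frac1{\tau_m}\sum_Cx_C+\frac1m\sum_jz_j:\ x,z\ge0,\ \ z_j+\sum_{C\ni j}x_C\ge1\text{ for all }j\Big\}.$$

Suppose this value is smaller than $1/2$. Then $S=\{j:z_j\ge1/2\}$ has fewer than $m$ elements, and $2x$ yields a fractional cover of $G-S$ of total weight less than $\tau_m$. This contradicts the definition of $\tau_m$. So the maximum is at least $1/2$, and normalizing an optimal $y$ gives (4).

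**Step 2: upper bound.** Let $K$ be a real Schwartz function whose Fourier transform $\hat K$ equals one near zero, vanishes outside $[-1,1]$ and satisfies $|\hat K|\le1$. For $h\ge\delta$ and any weights set

$$f_n=\sum_jw_jK_h(\cdot-\bar X_j),\qquad \tilde f_n=\sum_jw_j(K_h*f)(\cdot-Y_j).$$

Our estimate is $f_n1_{[-2,2]}$.

The kernel integrates to one and its moments of positive order vanish, so $\|K_h*f-f\|_\infty\le c_1h^s$. Also $|f(x-y)-f(x)|\le L|y|^{\min(s,1)}$. Therefore

$$\mathbf E\|\tilde f_n-f\|_\infty\le c_1h^s+L\delta^{\min(s,1)}.$$

The Fourier transform of $f_n-\tilde f_n$ is $\hat K(ht)D(t)$, where

$$D(t)=\sum_jw_je_t(X_j)e^{\mathrm itY_j}=\sum_jw_je_t(X_j)+\mathrm i\int_0^t\sum_jw_je_t(X_j)Y_je^{\mathrm iuY_j}\,du.$$

Let $T=1/h$. For $|t|\le T$, bound the last integral by the integral of the modulus over $u\in[-T,T]$. Minkowski's inequality and Lemma 1(b) with $W_j=Y_je^{\mathrm iuY_j}$ give

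$$\Big(\mathbf E\int_{-T}^T|D|^2\Big)^{1/2}\le\Big(2T\sum_jw_j^2\Big)^{1/2}+2T\delta\Big(2T\sum_jw_j^2+2\pi L\omega(w)\Big)^{1/2}.$$

Using $T\delta\le1$, Plancherel's identity and the Cauchy–Schwarz inequality, we obtain

$$\mathbf E\int_{-2}^2|f_n-f|\le c_2\left(\delta^{\min(s,1)}+h^s+\Big(\frac{\max_jw_j}{h}\Big)^{1/2}+\frac\delta h\,\omega(w)^{1/2}\right). \tag{5}$$

Take the weights (4) and $h=\max\{\delta,a_m^{1/s},b_m^{1/s}\}$. The last two terms in (5) are then at most $\sqrt2\,h^s$ each. This proves the upper bound in (1).

**Step 3: a family of densities.** Fix a smooth density $f_0$ that vanishes outside $[-1,1]$ and equals one on $[0,1/2]$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, $|\psi|\le1$ and $|\psi'|\le1/2$.

For an integer $M\ge1$ let $h=1/(2M)$ and $I_\nu=[(\nu-1)h,\nu h)$, $\nu=1,\dots,M$. For $\sigma\in\{0,1\}^M$ put

$$H_\sigma(x)=x+h^{s+1}\sum_\nu\sigma_\nu\psi(x/h-\nu+1),\qquad f_\sigma=f_0H_\sigma'.$$

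The bumps have disjoint supports, so $f_\sigma\in\mathcal F(s,L)$ for all $M$ and $\sigma$ once $L\ge L_0(s)$. The map $H_\sigma$ is increasing, maps each $I_\nu$ onto itself and is the identity elsewhere. Hence, if $X_j$ has density $f_\sigma$, then $U_j=H_\sigma(X_j)$ has density $f_0$.

Let $\nu(u)$ be the index of the interval containing $u$. Set $\nu(u)=0$ outside $[0,1/2)$, and $\sigma_0=0$. On $I_\nu$, the inverse of $H_\sigma$ is either the identity or a fixed map that moves points by at most $h^{s+1}$. So there is a measurable function $\alpha$, not depending on $\sigma$, with

$$X_j=U_j+\sigma_{\nu(U_j)}h^{s+1}\cos\alpha(U_j). \tag{6}$$

For $0\le y\le\delta$, a density $f$ with constant error $y$ produces the same data as $f(\cdot-y)$ without error. Thus $R(G,\delta)\ge\|f-f(\cdot-y)\|_1/2$ for $f=f_0$ and for each $f=f_\sigma$.

Comparing means gives $\|f_0-f_0(\cdot-\delta)\|_1\ge\delta/2$. With $M=\lceil2/\delta\rceil$ and alternating $\sigma$,

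$$\|f_\sigma-f_\sigma(\cdot-h)\|_1\ge(M-1)h^{s+1}\|\psi'\|_1\ge c_3\delta^s.$$

Consequently

$$R(G,\delta)\ge c_4\delta^{\min(s,1)}. \tag{7}$$

**Step 4: errors that conceal $\sigma$.** We show that, for $S\subseteq[n]$ and $0<h_0\le1$,

$$|S|h_0^{2s+1}\le1\ \text{ and }\ \tau(G-S)h_0^{2s+2}\le\delta^2\quad\Longrightarrow\quad R(G,\delta)\ge c_5h_0^s. \tag{8}$$

Use Step 3 with $M=\lceil1/h_0\rceil$, so that $h_0/4\le h\le h_0$. Take an optimal fractional cover $(x_C)$ of $G-S$. By moving excess weight from $C$ to $C\setminus\{j\}$, we may assume that $\sum_{C\ni j}x_C=1$ for all $j\notin S$.

Let $V$ consist of independent uniform elements $\theta_C$ and $\eta_{C,\nu}$ of the torus $(\mathbb R/\mathbb Z)^2$. Here $C$ runs over the cliques of $G-S$, and $\nu=0,\dots,M$. With representatives $t_1,t_2\in(0,1]$, define

$$F(t_1,t_2)=\sqrt{-2\log t_1}\,\cos(2\pi t_2),\qquad \Psi_C(u)=\eta_{C,\nu(u)}+\big(0,\alpha(u)/(2\pi)\big).$$

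Set $Y_j=0$ for $j\in S$, and otherwise

$$Y_j=\delta\sum_{C\ni j}\sqrt{x_C}\ F\Big(\theta_C-\sum_{l\in C\setminus\{j\}}\Psi_C(U_l)\Big). \tag{9}$$

These are $G$-errors.

Put $\Theta_C=\theta_C-\sum_{l\in C}\Psi_C(U_l)$. Given the sample and all $\eta_{C,\nu}$, the $\Theta_C$ are independent and uniform. It follows that the variables $\Theta_C+\eta_{C,\nu}$ are independent, uniform and jointly independent of the sample.

The argument of $F$ in (9) equals $\Theta_C+\Psi_C(U_j)$. By the polar representation of a standard normal vector in the plane, the value of $F$ there is

$$\Gamma_{C,\nu}\cos\alpha(U_j)-\Gamma'_{C,\nu}\sin\alpha(U_j),\qquad\nu=\nu(U_j).$$

All $\Gamma_{C,\nu}$ and $\Gamma'_{C,\nu}$ are independent standard normal variables, jointly independent of the sample. In particular, given the sample, $Y_j$ is $N(0,\delta^2)$ for $j\notin S$. So the errors are admissible.

Define

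$$\Gamma^\sigma_{C,\nu}=\Gamma_{C,\nu}+\sigma_\nu h^{s+1}\sqrt{x_C}/\delta.$$

By (6) and $\sum_{C\ni j}x_C=1$, we have for $j\notin S$

$$\bar X_j=U_j+\delta\sum_{C\ni j}\sqrt{x_C}\Big(\Gamma^\sigma_{C,\nu(U_j)}\cos\alpha(U_j)-\Gamma'_{C,\nu(U_j)}\sin\alpha(U_j)\Big).$$

Thus the data are a function, not depending on $\sigma$, of the four independent families

$$(U_j)_{j\notin S},\qquad(\Gamma'_{C,\nu}),\qquad(\Gamma^\sigma_{C,\nu}),\qquad(X_j)_{j\in S}.$$

The laws of the first two do not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is therefore at most

$$\frac{h^{2s+2}}{2\delta^2}\sum_Cx_C+|S|\int_0^{1/2}\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le\frac{\tau(G-S)h^{2s+2}}{2\delta^2}+\frac{|S|h^{2s+1}}2\le1.$$

Under this bound, Assouad's lemma (Tsybakov (2009), Theorem 2.12) says that every estimate of $\sigma$ has expected Hamming error at least $(1-2^{-1/2})M/2$ for some $\sigma$.

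Given a density estimate, estimate $\sigma_\nu$ by choosing the closer of the two candidates in $L_1(I_\nu)$. Each wrong coordinate forces an $L_1$ error of at least $h^{s+1}\|\psi'\|_1/2$ on $I_\nu$. Since $Mh=1/2$, this proves (8).

**Step 5: conclusion.** Apply (8) with $S=[n]$, and also with a set $S$ attaining $\tau_m$. This gives

$$R(G,\delta)\ge c_5a_n,\qquad R(G,\delta)\ge c_5\min(a_m,b_m)\quad(1\le m\le n).$$

If $b_n<a_n$, the minimum in (1) is at most $2a_n$. Otherwise let $m$ be the first index with $b_m\ge a_m$, so that $R(G,\delta)\ge c_5a_m$. If $m>1$, then $a_{m-1}+b_{m-1}\le2a_{m-1}\le4a_m$. If $m=1$, then $a_1+b_1\le2=2a_1$. Together with (7), this proves the lower bound in every case. □

### 4.2 Proof of Theorem 2

Write $h=h_n$ and $k=k_n$. Fix $b,\eta>0$. The truncated errors $Y_j'=Y_{j,n}1_{\{|Y_{j,n}|\le\eta\}}$ are again $G_n$-errors. Set

$$\zeta_j(x)=K_h(x-X_j-Y_j')-(K_h*f)(x-Y_j'),\qquad\Delta_n=\Big\|\frac1n\sum_j\zeta_j\Big\|_2 .$$

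Since $\|f_n-f\|_1=2\int(f-f_n)^+$, we have

$$\begin{aligned}\|f_n-f\|_1\le{}&2\int_{|x|>b}f+2\sup_{|y|\le\eta}\|f(\cdot-y)-f\|_1+2\|K_h*f-f\|_1\\&+4p_n(\eta)+2\sqrt{2b}\,\Delta_n.\end{aligned}$$

The first two terms are arbitrarily small for large $b$ and small $\eta$. The third tends to zero. The fourth tends to zero in the assumed sense, and it is eventually zero if the errors vanish uniformly. It remains to bound $\Delta_n$.

(a) Apply Lemma 1(a) to $\zeta_j(x)$ and integrate over $x$. This gives

$$\mathbf E\Delta_n^2\le \frac{k\|K\|_2^2}{nh},$$

and Markov's inequality yields both assertions.

(b) Put $\lambda=\log n/k$ and $m=\lceil\lambda\log n\rceil$. By assumption $\lambda h\to\infty$, and hence $\lambda\to\infty$.

By Erdős and Szekeres (1935), a graph with at least $\binom{m+k-1}{k}$ vertices contains a clique of size $k+1$ or $m$ pairwise nonadjacent vertices. For large $n$,

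$$\binom{m+k-1}{k}\le\Big(\frac{e(m+k)}k\Big)^k\le\exp\Big(\frac{\log n}{\lambda}\log\big(e(\lambda^2+2)\big)\Big)\le\sqrt n .$$

So all but at most $\sqrt n$ vertices can be partitioned into sets $I$ of size $m$ that contain no edge. Since $\|\zeta_j\|_2\le2\|K\|_2h^{-1/2}$, the remaining vertices contribute at most $2\|K\|_2(nh)^{-1/2}\to0$ to $\Delta_n$.

Fix one such $I$ and condition on $V$ and $(X_l)_{l\notin I}$. The $Y_j'$ with $j\in I$ are then constants, so the $\zeta_j$ with $j\in I$ are independent and centered. The variable

$$\Delta_I=\Big\|\frac1m\sum_{j\in I}\zeta_j\Big\|_2$$

has conditional mean at most $\|K\|_2(mh)^{-1/2}\to0$. Changing one $X_j$, $j\in I$, changes it by at most $2\|K\|_2/(m\sqrt h)$.

The bounded differences inequality of McDiarmid (1989) and a union bound over the sets $I$ now give, for every $\epsilon'>0$ and all large $n$,

$$\mathbf P\{\Delta_n>2\epsilon'\}\le n\exp\Big(-\frac{\epsilon'^2mh}{8\|K\|_2^2}\Big).$$

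Since $mh/\log n\to\infty$, this is $O(n^{-a})$ for every $a$. The Borel–Cantelli lemma gives $\Delta_n\to0$ almost surely. □

### 4.3 Proof of Theorem 3

A graph on $[n]$ has *minrank at most $r$* if there are $u_j,v_j\in\mathbb F_2^r$ such that $u_j\cdot v_j=1$ for all $j$, and $u_j\cdot v_l=0$ whenever $j$ and $l$ are distinct and nonadjacent.

On such a graph the errors can imitate, with probability $2^{-r}$, errors that use their own observations. We apply this to the densities $g_q$ from the proof of Theorem 3 of Bott, Devroye and Kohler (2013).

**Lemma 2.** *If $G_n$ has minrank at most $r_n$, then the assertions of Theorem 3 about $(f_n)$ hold for these graphs with $2^{-r_n}$ in place of $\pi_n$.*

**Proof.** Let $\beta_q(x)\in\{0,1\}$ be the parity of $\lfloor2qx\rfloor$. The variables

$$X_j^{(q)}=X_j-\frac{\beta_q(X_j)}{2q}$$

are independent. Their density $g_q$ equals $2$ on half of $[0,1]$ and zero elsewhere, so $\|g_q-g\|_1=1$.

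The estimate is consistent for each fixed $g_q$. We can therefore let $q_n\to\infty$ so slowly that the events

$$A_n=\big\{\|f_n(\cdot\,;X_1^{(q_n)},\dots,X_n^{(q_n)})-g_{q_n}\|_1\le1/2\big\}$$

satisfy $\mathbf P(A_n)\to1$.

Let $V=(V_n)_n$ have independent components, with $V_n$ uniform on $\mathbb F_2^{r_n}$. With the vectors belonging to $G_n$, define

$$Y_{j,n}=-\frac1{2q_n}\Big[u_j\cdot\Big(V_n+\sum_{l\sim j}\beta_{q_n}(X_l)v_l\Big)\Big].$$

The bracket is computed in $\mathbb F_2$ and read as $0$ or $1$. These are uniformly vanishing $G_n$-errors. Since $u_j\ne0$, each bracket is a fair coin given the sample.

On the event

$$E_n=\Big\{V_n=\sum_{l=1}^n\beta_{q_n}(X_l)v_l\Big\}$$

the neighbors of $j$ cancel, and the non-neighbors contribute zero. So the bracket equals $\beta_{q_n}(X_j)$, and $\bar X_{j,n}=X_j^{(q_n)}$ for all $j$. By the triangle inequality, $\|f_n-g\|_1\ge1/2$ on $A_n\cap E_n$.

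Given $X_1,X_2,\dots$, the events $E_n$ are independent with probabilities $2^{-r_n}$. In particular $\mathbf P(A_n\cap E_n)=2^{-r_n}\mathbf P(A_n)$, which proves the first assertion.

Suppose now that $\sum_n2^{-r_n}=\infty$. Since $\mathbf P(A_n)\to1$,

$$\frac{\sum_{n\le N}2^{-r_n}1_{A_n}}{\sum_{n\le N}2^{-r_n}}\to1\quad\text{in }L_1 .$$

The numerator is increasing in $N$, so it tends to infinity almost surely. The second Borel–Cantelli lemma, applied conditionally on $X_1,X_2,\dots$, shows that almost surely $A_n\cap E_n$ occurs infinitely often. □

It remains to construct graphs whose minrank and clique number are both small.

**Lemma 3.** *Let $r\ge2^{12}$ and $N,t\ge1$ be integers with*

$$t\,\big(r-\log_2(4N)\big)>82r^2 .$$

*Then some graph on $N$ vertices has minrank at most $r$ and no clique of size $t$.*

**Proof.** Let

$$\mathcal V=\{(u,v)\in\mathbb F_2^r\times\mathbb F_2^r:u\cdot v=1\},$$

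so that $4^{r-1}\le|\mathcal V|\le4^r$. Call $(u,v)$ and $(u',v')$ *separated* if $u\cdot v'=u'\cdot v=0$. No element is separated from itself.

**Step 1: large sets contain many separated pairs.** Let $T\subseteq\mathcal V$ with $|T|=2^{r+\gamma}>r^22^r$. Then $24\le2\log_2r<\gamma\le r$. We claim that some element of $T$ is separated from at least $\gamma|T|/(40r)$ elements of $T$.

Let $d(u)$ be the number of elements of $T$ with first coordinate $u$, and let $\rho=2^{\gamma/4}$. Classify the elements $(u,v)$ of $T$ by the integer part of $\log_\rho d(u)$. There are at most $5r/\gamma$ classes, so some class $T'$ has size

$$m\ge\frac{\gamma|T|}{5r}\ge2^{r+\gamma/2}.$$

For some $\theta$, all first coordinates occurring in $T'$ satisfy $\theta\le d(u)<\rho\theta$. There are at most $m/\theta$ of them. Hence the number $d'(v)$ of elements of $T'$ with second coordinate $v$ is at most $m/\theta$. Summing over the coordinates that occur in $T'$, we get

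$$\sum_ud(u)^2\le\rho\theta m,\qquad\sum_vd'(v)^2\le m^2/\theta .$$

The number of ordered separated pairs in $T'$ is

$$\frac14\sum_{(u,v),(u',v')\in T'}\big(1+(-1)^{u\cdot v'}\big)\big(1+(-1)^{u'\cdot v}\big).$$

The matrices $((-1)^{u\cdot v'})$ on $\mathbb F_2^r$ and $((-1)^{u\cdot v'+u'\cdot v})$ on $\mathbb F_2^{2r}$ have orthogonal rows. Their operator norms are $2^{r/2}$ and $2^r$. Expanding the product shows that the number of pairs is at least

$$\frac14\Big(m^2-2\sqrt{2^r\rho m^3}-2^rm\Big)\ge\frac{m^2}4\big(1-2\cdot2^{-\gamma/8}-2^{-\gamma/2}\big)\ge\frac{m^2}8 .$$

Some element is therefore separated from at least $m/8$ others, which proves the claim.

**Step 2: counting tuples without separated pairs.** Let $N_j(T)$ be the number of $j$-tuples from $T$, repetitions allowed, that contain no separated pair. Put $N_0(T)=1$ and

$$\Phi(T)=\sum_{j\ge0}\frac{2^{-rj}N_j(T)}{j!}.$$

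With $D=40r$, we show by induction on $|T|\ge1$ that

$$\Phi(T)\le e^{r^2}|T|^{D}. \tag{10}$$

If $|T|\le r^22^r$, then $\Phi(T)\le\exp(2^{-r}|T|)\le e^{r^2}$.

Otherwise choose $z\in T$ as in Step 1, and let $T_z$ consist of the elements of $T$ not separated from $z$. Then $1\le|T_z|\le(1-\gamma/D)|T|$. A counted tuple either avoids $z$, or has $z$ in some position and all other entries in $T_z$. Thus

$$N_j(T)\le N_j(T\setminus\{z\})+jN_{j-1}(T_z).$$

The induction hypothesis gives

$$\Phi(T)\le\Phi(T\setminus\{z\})+2^{-r}\Phi(T_z)\le e^{r^2}\Big((|T|-1)^D+2^{-r}e^{-\gamma}|T|^D\Big).$$

Since $2^{-r}e^{-\gamma}\le1/|T|$ and $(|T|-1)^D+|T|^{D-1}\le|T|^D$, this proves (10). In particular $\Phi(\mathcal V)\le2^{82r^2}$.

**Step 3: sampling.** Draw $(u_j,v_j)$, $j=1,\dots,N$, independently and uniformly from $\mathcal V$. Join distinct indices unless their elements are separated. The resulting graph has minrank at most $r$. Its expected number of cliques of size $t$ is

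$$\binom Nt\frac{N_t(\mathcal V)}{|\mathcal V|^t}\le\Big(\frac{N2^r}{|\mathcal V|}\Big)^t\Phi(\mathcal V)\le\Big(\frac{4N}{2^r}\Big)^t2^{82r^2}<1 .$$

So some realization has no such clique. □

We now prove Theorem 3. Write $k=k_n$. A disjoint union of $\lceil n/k\rceil$ cliques of size at most $k$ has minrank at most $\lceil n/k\rceil$: let $u_j=v_j$ be the unit vector indexed by the clique containing $j$. This gives the first expression in $\pi_n$.

For the second, put $\ell=\log_2(4n)$ and assume $k\ge800\ell$. Set

$$b=\lceil k/\ell^2\rceil,\qquad N=\lceil n/b\rceil,\qquad t=\lfloor k/b\rfloor+1,\qquad r=\Big\lceil\log_2(4N)+\frac{400\ell^2b}k\Big\rceil .$$

We have $\ell^2b/k\le1+\ell^2/k$, and $N\to\infty$ uniformly in $k\le n$. Hence $2^{12}\le r\le2\ell$ for large $n$. Moreover,

$$t\big(r-\log_2(4N)\big)\ge400\ell^2>82r^2,$$

so Lemma 3 applies.

In the graph it provides, replace each vertex by a clique of $b$ copies carrying the same vectors, and join copies of adjacent vertices. Keep $n$ of the resulting vertices. The new graph has minrank at most $r$ and clique number at most $b(t-1)\le k$. Since $N\le2n/b\le2n\ell^2/k$,

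$$2^{-r}\ge2^{-404}\,\frac{k}{n\ell^2}\,2^{-400\ell^2/k}.$$

For each $n$, let $G_n$ be whichever available graph has the smaller bound $r_n$ on its minrank. If the absolute constant $c$ is large enough, then $2^{-r_n}\ge\pi_n$ for all large $n$. Lemma 2 completes the proof. □

## References

[1] Alon, N. and Rödl, V. (2005). Sharp bounds for some multicolor Ramsey numbers. *Combinatorica*, **25**, pp. 125–141.

[2] Bar-Yossef, Z., Birk, Y., Jayram, T. S. and Kol, T. (2011). Index coding with side information. *IEEE Transactions on Information Theory*, **57**, pp. 1479–1494.

[3] Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *Proceedings of COLT 1999*, pp. 203–208.

[4] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. Preprint of March 19, 2013.

[5] Butler, S., Hajiaghayi, M. T., Kleinberg, R. D. and Leighton, T. (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics*, **22**, pp. 592–605.

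[6] Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[7] Christofides, D. and Markström, K. (2011). The guessing number of undirected graphs. *Electronic Journal of Combinatorics*, **18**, P192.

[8] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, pp. 562–579.

[9] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, **11**, pp. 896–904.

[10] Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Mathematica*, **2**, pp. 463–470.

[11] Haviv, I., Mattheus, S., Milojević, A. and Wigderson, Y. (2024). Larger nearly orthogonal sets over finite fields. arXiv:2404.01057.

[12] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, **19**, pp. 293–325.

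[13] Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, **11**, pp. 1427–1453.

[14] Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, **41**, pp. 167–172.

[15] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, pp. 148–188. Cambridge University Press, Cambridge.

[16] O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

[17] Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, **16**, pp. 417–431.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
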